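# Out-of-Distribution Opponents on a Computation Budget: Optimal Forecasts and Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An autonomous agent often predicts its opponent with a library of $d$ prototypes. It has time to evaluate only $N$ of them per step, and the real opponent is usually none of them. We determine what the budget $N$ costs against arbitrary adaptive opponents. First, the best achievable ratio between the agent's total variation error and that of the best prototype is infinite for $N=1$, exactly $3$ for $N=2$, and $2+\Theta(1/\sqrt N)$ for $N\ge2$. Second, suppose the opponent stays within distance $\rho$ of some prototype. With two evaluations per step, a ball of any radius above $3\rho$ around the forecast contains the opponent at all but a vanishing fraction of steps. At radius $(2+\epsilon)\rho$ with $0<\epsilon<1$, the optimal fraction of misses is $\Theta(\min\{1,1/(\epsilon^2N)\})$. None of these quantities depends on the dimension of the opponent's actions, and the library size enters only through an $o(T)$ remainder of optimal order.

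## 1 Introduction

A robust planner is safe only if its ambiguity set contains the opponent it actually faces. Building such a set is difficult in autonomous racing. The opponent's policy is secret, the available models were trained without seeing it, and only a few of them can be run before the next steering command is due.

FormulaZero [1] addresses this problem with a library of prototype opponents. At each step it samples a few prototypes from its current belief, plans robustly against them, and updates the belief with their likelihoods. Its theory bounds the sampling error of the robust cost and the regret of the belief update. Neither bound says how far the resulting model is from the real opponent. Its experiments suggest that the approach also works against opponents outside the library, and the authors leave the explanation open. We ask how well any method can model such opponents, and how the answer depends on the number of prototypes evaluated.

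**Problem:** Opponent actions lie in a space $\mathcal Y$ with a $\sigma$-finite measure $\mu$. Each step $t=1,\dots,T$ proceeds as follows.

1. The environment chooses densities $p_{1,t},\dots,p_{d,t}$, where $d\ge 2$, and a density $q_t$. These are the prototypes' predictions in the current situation and the opponent's true action distribution. They may be random and may depend arbitrarily on earlier steps.
2. The agent queries at most $N$ indices, possibly adaptively. Querying $i$ reveals $p_{i,t}$.
3. The agent announces a density $\hat p_t$ and then observes a fresh draw $y_t\sim q_t$.

We measure error by $\mathrm{TV}(p,q)=\sup_{0\le f\le1}\{p(f)-q(f)\}$, where $p(f)=\int fp\,d\mu$. This is the largest error that $p$ makes on any cost with values in $[0,1]$. For a tolerance $\rho\in[0,1]$, the misspecification of the library is

$$M_T(\rho):=\min_i\ \mathbb E\sum_{t=1}^T\big[\mathrm{TV}(p_{i,t},q_t)-\rho\big]_+ .$$

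The agent has two goals. For performance, its total error should be a small multiple of $M_T(0)$. For safety, a small ball around $\hat p_t$ should contain $q_t$ at nearly every step.

**Contributions:** We give (i) the optimal error ratio as a function of the budget, (ii) the optimal tradeoff among the budget, the radius of the ambiguity set, and the frequency with which the set misses, and (iii) algorithms that attain both. Budget dependence is tight up to universal constants.

Section 2 states the results and their consequences for planning. Section 3 describes the algorithms, and Section 4 gives the lower bounds. Proofs are in the appendices.

### 1.1 Related work

When the prototypes and the opponent are fixed and all prototypes are available, the problem is hypothesis selection. Scheffé tests give ratio $3$ [2, 3], and ratio $2$ is optimal [4, 5, 6]. Mixtures of prototypes cannot beat $3-2/d$ [7], so reweighting a belief does not suffice to reach $2$. Recent work obtains fast algorithms [8, 9, 10]. Closest to ours, Kale, Shaeiri and Talwar [9] attain ratio $2$ with an online scheme whose best response is a pointwise quantile. Our Lemma 1 is a form of that step and of the duality in [5].

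In hypothesis selection, whatever is learned about a candidate remains valid, so limited computation only delays the answer. Here the predictions change with the situation, and each forecast must be built from $N$ of them. The budget then changes the achievable ratio, even as $T\to\infty$. To our knowledge this dependence has not been studied.

Prediction with limited advice [11, 12] imposes the same budget but assumes that a queried expert's loss is observable. The distance $\mathrm{TV}(p_{i,t},q_t)$ is not. Work on log-loss under misspecification [13] gives guarantees in relative entropy, which can be infinite for an opponent arbitrarily close to a prototype in total variation.

The scenario approach [14] bounds the violation probability of a plan by roughly its dimension divided by the number of sampled scenarios. It assumes that the truth is drawn from the sampling distribution. Our miss rate has a similar form, with $1/\epsilon^2$ in place of the dimension and with no such assumption.

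We borrow several tools: optimistic gradient steps [15, 16], the perceptron's online-to-batch argument [17], the hybrid regularizer of Zimmert and Seldin [18], and the hidden spikes used in the lower bounds of [4, 5, 7].

## 2 The price of a computation budget

Let $C_N$ be the infimum of the constants $C$ such that, for every $d$ and $\mathcal Y$, some agent with budget $N$ guarantees

$$\mathbb E\sum_{t=1}^T\mathrm{TV}(\hat p_t,q_t)\le C\,M_T(0)+o(T).$$

The agent may know $T$, and the $o(T)$ term must be uniform over environments. Throughout, we write

$$R_T:=17\sqrt{T\log d}+34\sqrt{dT/N}.$$

**Theorem 1 (Performance).** *We have $C_1=\infty$ and $C_2=3$. For every $N\ge2$,*

$$2+\frac1{5\sqrt N}\ \le\ C_N\ \le\ \min\Big\{3,\ 2+\frac5{\sqrt N}\Big\},$$

*and the upper bound is attained with remainder $R_T$.*

An average error bound does not make individual plans safe, so we also count failures. Say that step $t$ is a *miss at radius $r$* if $\mathrm{TV}(\hat p_t,q_t)>r$.

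Let $\delta_N(\epsilon)$ be the infimum of the $\delta$ with the following property. For every $d$, $\mathcal Y$ and $\rho>0$, some agent with budget $N$ has at most $\delta T+o(T)$ expected misses at radius $(2+\epsilon)\rho$, uniformly over environments with $M_T(\rho)=0$.

**Theorem 2 (Safety).** *Let $N\ge2$. If $\epsilon>1$, then $\delta_N(\epsilon)=0$. If $0<\epsilon<1$, then*

$$\frac1{160}\min\Big\{1,\frac1{\epsilon^2N}\Big\}\ \le\ \delta_N(\epsilon)\ \le\ 20\min\Big\{1,\frac1{\epsilon^2N}\Big\}.$$

*For $N=1$, we have $\delta_1(\epsilon)\ge1/4$ for every $\epsilon>0$.*

The budget thus affects the two goals differently. More computation moves the average error toward $2M_T(0)$. The threshold radius for a vanishing miss rate stays at $3\rho$ for every $N\ge2$. The lower bound behind this threshold holds even when the agent queries half of the library at each step.

**Consequences for planning:** Let $\mathcal P_t$ be the ball of radius $r$ around $\hat p_t$. Consider a planner with costs in $[0,1]$. It minimizes the worst-case cost over $\mathcal P_t$ among plans whose worst-case crash probability is at most $\tau$, and we assume that such a plan exists.

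At a step that is not a miss, $q_t\in\mathcal P_t$ and every member of $\mathcal P_t$ is within $2r$ of $q_t$. The chosen plan therefore crashes with true probability at most $\tau$. Any plan with true crash probability at most $\tau-2r$ is feasible, so the chosen plan's true cost exceeds that plan's by at most $2r$. These statements hold for all costs and crash events simultaneously.

Conversely, at a miss the event $\{q_t>\hat p_t\}$ has true probability above its worst-case probability over $\mathcal P_t$. The misses are therefore exactly the steps at which some robust cost is too optimistic.

## 3 Online learning with a committee

Let $N\ge2$ and $m=N-1$. The agent keeps a belief $w(t)$ over the library. At each step it draws a *committee* $J_0,\dots,J_m$ independently from $w(t)$ and queries $p^k:=p_{J_k,t}$.

After seeing $y_t$, the agent gives each member a gain. The gains sum to at most zero in expectation, and a member expects a positive gain when it is much farther from the forecast than from the truth. A no-regret belief update prevents any prototype from accumulating large gains. The forecast must therefore stay close to every prototype that is close to the truth.

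### 3.1 Scoring the committee

We first make total variation linear. Equip $\mathcal Y\times(0,\infty)$ with $\nu=\mu\times\mathrm{Leb}$, and lift a density $p$ to the indicator $x_p(y,z)=\mathbf 1\{z<p(y)\}$. Define

$$\mathcal K:=\Big\{\varphi:\ 0\le\varphi\le1,\ \int\varphi\,d\nu=1\Big\},\qquad D(\varphi,p):=1-\langle\varphi,x_p\rangle .$$

Each $\varphi\in\mathcal K$ gives a density $\bar\varphi(y)=\int\varphi(y,z)\,dz$. Because $\varphi$ and $x_p$ both have mass one,

$$\mathrm{TV}(\bar\varphi,p)\le\tfrac12\|\varphi-x_p\|_1=D(\varphi,p)\le 1,\qquad \|\varphi-x_p\|_2^2\le2D(\varphi,p).\tag{1}$$

For a test $f:\mathcal Y\to[0,1]$, define the *score* of $p$ as $s(y)=p(f)-f(y)$. Every score satisfies

$$|s|\le1,\qquad \mathbb E_{y\sim q}\,s(y)\le\mathrm{TV}(p,q)\quad\text{for every }q.\tag{2}$$

**Lemma 1.** *For densities $p^0,\dots,p^m$ and weights $\lambda_k\ge0$, not all zero, there are scores $s_k$ of the $p^k$ and a $\varphi^\star\in\mathcal K$ such that*

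$$\sum_k\lambda_ks_k(y)=\sum_k\lambda_kD(\varphi^\star,p^k)\qquad\text{for every }y.$$

See Appendix A.3 for the proof. The test for member $k$ asks whether its likelihood at $y$ ranks near the top of the committee. The weighted total of the scores does not depend on $y$, so the opponent cannot manipulate it.

### 3.2 Forecasting from the committee

The forecast must be close to a good prototype that was probably not queried. We therefore process the committee in order and use each member to test a forecast built from its predecessors.

For $\psi\in\mathcal K$, a lift $x$, and $\eta>0$, define

$$\Pi(\psi+\eta x):=\min\{1,[\psi+\eta x-\theta]_+\},$$

where $\theta\ge0$ is chosen to make the integral one. Such a $\theta$ exists because the integral is continuous in $\theta$, at least one at $\theta=0$, and zero at $\theta=1+\eta$.

> **Algorithm 1: one step of the committee forecaster**
>
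> **Input:** belief $w(t)$, tolerance $\rho$, parameter $\epsilon\in(0,1]$, stepsize $\eta=\epsilon/2$.
>
> 1. Draw and query the committee. Let $x^k$ be the lift of $p^k$.
> 2. Set $\psi\leftarrow x^0$, $x^{\rm last}\leftarrow x^0$ and $\lambda_0\leftarrow\eta+1/\eta$.
> 3. For $k=1,\dots,m$:
>    - Set $\varphi^k\leftarrow\Pi(\psi+\eta x^{\rm last})$ and $D_k\leftarrow D(\varphi^k,p^k)$.
>    - If $D_k>(1+\epsilon)\rho$, call $k$ *active*, and set $\lambda_k\leftarrow1+\epsilon$, $\psi\leftarrow\Pi(\psi+\eta x^k)$ and $x^{\rm last}\leftarrow x^k$.
>    - Otherwise set $\lambda_k\leftarrow0$.
> 4. Announce $\hat p_t=\frac1m\sum_{k=1}^m\bar\varphi^k$ and observe $y_t$.
> 5. With the scores of Lemma 1, set $g_0=-\lambda_0s_0(y_t)$. For $k\ge1$, set $g_k=D_k-\lambda_ks_k(y_t)$ if $k$ is active and $g_k=0$ otherwise.
> 6. Update the belief by (3), with $b_0=\lambda_0$ and $b_1=\dots=b_m=3$.

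When $\mathcal Y$ is finite, all lifted functions are step functions with at most $N$ steps above each outcome. Each application of $\Pi$ is then a one-dimensional root search.

### 3.3 Updating the belief

Given fixed bounds $|g_k|\le b_k$, let $B=\sum_kb_k$ and $V=\sum_kb_k^2$. We use importance-weighted losses, as in [1], with the regularizer of [18]:

$$\gamma_i(t)=\sum_{k=0}^m\frac{(b_k-g_k)\mathbf 1\{J_k=i\}}{w_i(t)},\qquad
w(t)=\operatorname*{argmin}_{w\in\text{simplex}}\Big\{\sum_{t'<t}\gamma(t')^{\mathsf T}w+\sum_ih(w_i)\Big\}.\tag{3}$$

Here $h(a)=(a\log a)/\eta_1-2\sqrt a/\eta_2$, with $\eta_1=\sqrt{\log d/(2TB^2)}$ and $\eta_2=1/\sqrt{2TV}$. All coordinates of $w(t)$ are positive. The following bound holds for every environment, including those with $M_T(\rho)>0$.

**Proposition 3 (Committee bound).** *For $m^{-1/2}\le\epsilon\le1$, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^T\big[\mathrm{TV}(\hat p_t,q_t)-(2+\epsilon)\rho\big]_+\le\Big(2+\epsilon+\frac5{2\epsilon m}\Big)M_T(\rho)+\frac{5\rho T}{2\epsilon m}+R_T .$$

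See Appendix A.1 for the proof. At radius $3\rho$, a simpler rule removes the term linear in $T$.

> **Algorithm 2: one step of the pairwise forecaster**
>
> 1. Draw and query the committee. Announce $\hat p_t=p^0$ and observe $y_t$.
> 2. For $k\ge1$, let $\Delta_k=\mathrm{TV}(p^k,p^0)$. Let $s_k$ be the score of $p^k$ for the test $f_k=\mathbf 1\{p^k>p^0\}+\frac12\mathbf 1\{p^k=p^0\}$.
> 3. Set $g_0=0$ and $g_k=\mathbf 1\{\Delta_k>2\rho\}\,(\Delta_k-2s_k(y_t))$.
> 4. Update the belief by (3), with $b_0=0$ and $b_1=\dots=b_m=3$.

**Proposition 4 (Pairwise bound).** *Algorithm 2 satisfies*

$$\mathbb E\sum_{t=1}^T\big[\mathrm{TV}(\hat p_t,q_t)-3\rho\big]_+\le3M_T(\rho)+R_T.$$

See Appendix A.2 for the proof. The two propositions give the upper bounds in both theorems.

For Theorem 1, take $\rho=0$. Proposition 4 gives ratio $3$. Proposition 3 with $\epsilon=m^{-1/2}$ gives ratio $2+3.5/\sqrt m\le2+5/\sqrt N$, since $m\ge N/2$.

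For Theorem 2 with $\epsilon>1$, Proposition 4 bounds the expected number of misses by $R_T/((\epsilon-1)\rho)$. For $\epsilon<1$, the claim is trivial unless $\epsilon/2\ge m^{-1/2}$. In that case, run Algorithm 1 with parameter $\epsilon/2$. Each miss contributes at least $\epsilon\rho/2$ to the left side of Proposition 3, so the expected number of misses is at most

$$\frac{20T}{\epsilon^2N}+\frac{2R_T}{\epsilon\rho}.$$

## 4 Lower bounds

We begin with environments in which the outcomes reveal nothing about which prototype is best. The agent must then predict an unqueried prototype from the $N$ that it has seen.

**Proposition 5 (Limits of sampling).** *Let $N\ge2$.*

*(i) For $0<a<1/2$, let $e_N(a)$ be the Bayes error in guessing a uniform sign from $N$ copies, each flipped independently with probability $a$. Then $C_N\ge2+(1-2a)e_N(a)/a$.*

*(ii) Let $k$ be odd with $3\le k\le2N+1$, and let $\beta_k=2^{1-k}\binom{k-1}{(k-1)/2}$. If $\epsilon<\beta_k/(1-\beta_k)$, then $\delta_N(\epsilon)\ge(k-1)/(32N)$. Any library size $d\ge2N$ suffices.*

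*Both bounds hold even if all $d$ predictions are revealed after each forecast.*

See Appendix B.1 for the proof. Since $e_2(a)=a$, letting $a\to0$ gives $C_2\ge3$. Since $\beta_3=1/2$, every radius below $3\rho$ has miss rate at least $1/(16N)$. Appendix B.2 optimizes $a$ and $k$ to obtain the remaining bounds for $N\ge2$ in Theorems 1 and 2.

With one query, the obstacle is that prototypes cannot be compared.

**Proposition 6 (One query).** *Let $N=1$, $n\ge2$ and $\rho=1/(n^2+1)$. There are environments in which one prototype is always at distance $\rho$ from the opponent, yet for every agent, one of them forces an expected fraction of at least $1/4$ of the steps to have error at least $(n-1)\rho$. In these environments the pair $(p_{i,t},y_t)$ has the same law for every $i$.*

See Appendix B.3 for the proof. Letting $n\to\infty$ gives the claims for $N=1$ in both theorems.

The last sentence of the proposition also matters for larger budgets. A loss computed from a single prototype and the outcomes, such as the likelihood loss of [1], has the same distribution for the accurate and inaccurate prototypes. A regret bound for such a loss cannot separate them. This is why our gains compare committee members with each other.

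Finally, the remainder cannot be improved, even for opponents inside the library.

**Proposition 7 (Remainder).** *If $N\le d/4$ and $T\ge d/N$, then for every agent there is an environment with $M_T(0)=0$ and $\mathbb E\sum_t\mathrm{TV}(\hat p_t,q_t)\ge\frac1{12}\sqrt{dT/N}$.*

See Appendix B.4 for the proof. For $T\ge\log d$, the term $\sqrt{T\log d}$ is needed even with unlimited queries. This follows by averaging the forecasts against a fixed opponent and applying the standard $\Omega(\log d/\epsilon^2)$ sample lower bound for hypothesis selection (see [7]).

## 5 Conclusion

A small sample from a prototype library is enough to build valid ambiguity sets for opponents outside it. Two evaluations per step are necessary and sufficient for a constant error ratio and for a vanishing miss rate at a constant multiple of $\rho$. Further evaluations improve the ratio to $2+\Theta(1/\sqrt N)$ and allow smaller sets at a miss rate of order $1/(\epsilon^2N)$.

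Our guarantees are in expectation, count a full predictive distribution as one query, and treat $\rho$ as a design parameter. We have not tested the algorithms on vehicles. The exact value of $C_N$ for $N\ge3$ remains open.

## A Online learning with a committee

We write $\mathbb E_t$ for expectation given the earlier steps and the densities chosen at step $t$.

### A.1 Proof of Proposition 3

We use two lemmas. The first controls the pass through the committee.

**Lemma 2.** *Let $x^0,\dots,x^n$ be the lifts of $p^0,\dots,p^n$. Set $\psi^1=x^0$ and, for $j\ge1$,*

$$\varphi^j=\Pi(\psi^j+\eta x^{j-1}),\qquad\psi^{j+1}=\Pi(\psi^j+\eta x^j).$$

*Then for every $\varphi\in\mathcal K$,*

$$\sum_{j=1}^nD(\varphi^j,p^j)\le(1+2\eta)\sum_{j=1}^nD(\varphi,p^j)+\Big(\eta+\frac1\eta\Big)D(\varphi,p^0).$$

See Appendix A.4 for the proof. The second lemma controls the belief.

**Lemma 3.** *Suppose that $|g_k|\le b_k$ and $\mathbb E_t\sum_kg_k\le0$ at every step. Under the update (3), every $i$ satisfies*

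$$\mathbb E\sum_{t=1}^T\sum_{k=0}^m\mathbb E_t[g_k\mid J_k=i]\le3B\sqrt{T\log d}+6\sqrt{VdT}.$$

See Appendix A.5 for the proof.

We first check the hypotheses of Lemma 3. The bounds $|g_k|\le b_k$ follow from (1) and (2). Inactive members change neither $\psi$ nor $x^{\rm last}$, so member $0$ and the active members follow the recursion of Lemma 2. Apply that lemma with the $\varphi^\star$ of Lemma 1, and recall that $1+2\eta=1+\epsilon$. This gives

$$\sum_{k\text{ active}}D_k\le\sum_{k=0}^m\lambda_kD(\varphi^\star,p^k)=\sum_{k=0}^m\lambda_ks_k(y_t).$$

Hence $\sum_kg_k\le0$ for every committee and every outcome.

Now fix $i$ and let $a_t=[\mathrm{TV}(p_{i,t},q_t)-\rho]_+$. The scores are determined by the committee, and $y_t$ is drawn independently of it. Let $k\ge1$. On the event $J_k=i$, (2) shows that the mean of $g_k$ over $y_t$ is at least

$$\mathbf 1\{D_k>(1+\epsilon)\rho\}\big(D_k-(1+\epsilon)(\rho+a_t)\big)\ \ge\ \big[D(\varphi^k,p_{i,t})-(1+\epsilon)\rho\big]_+-(1+\epsilon)a_t .$$

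The function $\varphi^k$ depends only on $J_0,\dots,J_{k-1}$, so conditioning on $J_k=i$ does not change its law. Similarly, (2) gives $\mathbb E_t[g_0\mid J_0=i]\ge-\lambda_0(\rho+a_t)$.

Summing over $k$, and using (1) and the convexity of $p\mapsto[\mathrm{TV}(p,p_{i,t})-(1+\epsilon)\rho]_+$, we obtain

$$\frac1m\sum_{k=0}^m\mathbb E_t[g_k\mid J_k=i]\ \ge\ \mathbb E_t\big[\mathrm{TV}(\hat p_t,p_{i,t})-(1+\epsilon)\rho\big]_+-\Big(1+\epsilon+\frac{\lambda_0}m\Big)a_t-\frac{\lambda_0\rho}m .\tag{4}$$

We have $\lambda_0\le5/(2\epsilon)\le2.5\sqrt m$, so $B\le5.5m$ and $V\le15.25m$. Since $m\ge N/2$, the bound in Lemma 3 divided by $m$ is at most $R_T$. Sum (4) over $t$ and apply the triangle inequality in the form

$$\big[\mathrm{TV}(\hat p_t,q_t)-(2+\epsilon)\rho\big]_+\le\big[\mathrm{TV}(\hat p_t,p_{i,t})-(1+\epsilon)\rho\big]_++a_t .$$

Minimizing over $i$ gives the result. ∎

### A.2 Proof of Proposition 4

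Exchanging $p^0$ and $p^k$ replaces $f_k$ by $1-f_k$. It therefore replaces $s_k(y)$ by

$$f_k(y)-p^0(f_k)=\Delta_k-s_k(y),$$

which changes the sign of $g_k$. Since $J_0$ and $J_k$ are exchangeable and independent of $y_t$, we have $\mathbb E_tg_k=0$. Also $|g_k|\le3$, so Lemma 3 applies with $B=3m$ and $V=9m$.

With $a_t$ as above, (2) gives, for $k\ge1$,

$$\mathbb E_t[g_k\mid J_k=i]\ge\mathbb E_t\big[\mathrm{TV}(\hat p_t,p_{i,t})-2\rho\big]_+-2a_t .$$

Average over $k$ and sum over $t$. Lemma 3 bounds the left side by $R_T$ in expectation. The triangle inequality adds one more $a_t$ per step, and minimizing over $i$ gives the result. ∎

### A.3 Proof of Lemma 1

Let $\Lambda=\sum_k\lambda_k$ and $v=\sum_k\lambda_kx_{p^k}$. The function $v$ takes finitely many values. Since $v\le\Lambda$ and $\int v\,d\nu=\Lambda$, we have $\nu(v>0)\ge1$.

Let $\theta$ be the largest positive value of $v$ with $\nu(v\ge\theta)\ge1$. Then $\nu(v>\theta)<1\le\nu(v\ge\theta)<\infty$. Hence $\varphi^\star=\mathbf 1\{v>\theta\}+c\,\mathbf 1\{v=\theta\}$ lies in $\mathcal K$ for some $c\in[0,1]$, and

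$$\sum_k\lambda_kD(\varphi^\star,p^k)=\Lambda-\int\varphi^\star v\,d\nu=\Lambda-\theta-\int[v-\theta]_+d\nu=\int\min\{v,\theta\}\,d\nu-\theta .$$

For each $y$, order the members by decreasing $p^k(y)$, breaking ties by index. In this order, set $f_k(y)=1$ until the total weight reaches $\theta$, using a fractional value for the member that crosses $\theta$. Set $f_k(y)=0$ for the rest. Then $\sum_k\lambda_kf_k(y)=\theta$.

For each $z$, the members with $p^k(y)>z$ form an initial segment of the order, so

$$\sum_k\lambda_kf_k(y)\,x_{p^k}(y,z)=\min\{v(y,z),\theta\}.$$

Integrating gives $\sum_k\lambda_kp^k(f_k)=\int\min\{v,\theta\}\,d\nu$. The scores $s_k=p^k(f_k)-f_k$ therefore have the required total. ∎

### A.4 Proof of Lemma 2

Norms are in $L^2(\nu)$ unless marked otherwise. Let $\pi=\Pi(\psi+\eta x)$ with threshold $\theta$, and let $\varphi\in\mathcal K$. Pointwise,

$$(\psi+\eta x-\theta-\pi)(\varphi-\pi)\le0.$$

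Integrate and use $\int(\varphi-\pi)\,d\nu=0$ to obtain

$$2\eta\langle x,\varphi-\pi\rangle\le\|\varphi-\psi\|^2-\|\varphi-\pi\|^2-\|\pi-\psi\|^2 .$$

Applying this to both updates, and then using Young's inequality, gives

$$\begin{aligned}
2\eta\langle x^j,\varphi-\psi^{j+1}\rangle&\le\|\varphi-\psi^j\|^2-\|\varphi-\psi^{j+1}\|^2-\|\psi^{j+1}-\psi^j\|^2,\\
2\eta\langle x^{j-1},\psi^{j+1}-\varphi^j\rangle&\le\|\psi^{j+1}-\psi^j\|^2-\|\psi^{j+1}-\varphi^j\|^2,\\
2\eta\langle x^j-x^{j-1},\psi^{j+1}-\varphi^j\rangle&\le\eta^2\|x^j-x^{j-1}\|^2+\|\psi^{j+1}-\varphi^j\|^2 .
\end{aligned}$$

The left sides sum to $2\eta\,(D(\varphi^j,p^j)-D(\varphi,p^j))$. Summing over $j$ yields

$$\sum_{j=1}^n\big(D(\varphi^j,p^j)-D(\varphi,p^j)\big)\le\frac{\|\varphi-x^0\|^2}{2\eta}+\frac\eta2\sum_{j=1}^n\|x^j-x^{j-1}\|^2 .$$

By (1), $\|\varphi-x^0\|^2\le2D(\varphi,p^0)$. Since lifts are indicators,

$$\|x^j-x^{j-1}\|^2=\|x^j-x^{j-1}\|_1\le2D(\varphi,p^j)+2D(\varphi,p^{j-1}).$$

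Substituting these bounds proves the lemma. ∎

### A.5 Proof of Lemma 3

Let $H(w)=\sum_jh(w_j)$, with Bregman divergence $B_H$. The standard bound for follow-the-regularized-leader [19, Theorem 28.5] states that, for every $u$ in the simplex,

$$\sum_t\gamma(t)^{\mathsf T}(w(t)-u)\le H(u)-\min H+\sum_t\Big(\gamma(t)^{\mathsf T}(w(t)-w(t+1))-B_H(w(t+1),w(t))\Big).$$

For the $i$th vertex $u$, we have $H(u)-\min H\le(\log d)/\eta_1+2\sqrt d/\eta_2$.

The losses are nonnegative and $h''$ is decreasing. A coordinate $j$ that increases therefore contributes at most zero to the $t$th summand. One that decreases contributes at most $\gamma_j(t)^2/(2h''(w_j(t)))$.

Since $0\le b_k-g_k\le2b_k$ and the $J_k$ are independent,

$$\mathbb E_t\gamma_j(t)^2\le4\big(B^2+V/w_j(t)\big).$$

Also $1/h''(a)\le\min\{\eta_1a,\,2\eta_2a^{3/2}\}$ and $\sum_j\sqrt{w_j(t)}\le\sqrt d$. The expected regret against $i$ is thus at most

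$$\frac{\log d}{\eta_1}+2TB^2\eta_1+\frac{2\sqrt d}{\eta_2}+4TV\eta_2\sqrt d=2\sqrt2\,B\sqrt{T\log d}+4\sqrt{2VdT}.$$

Finally, $\mathbb E_t[\gamma(t)^{\mathsf T}w(t)]=B-\mathbb E_t\sum_kg_k\ge B$, while $\mathbb E_t\gamma_i(t)=B-\sum_k\mathbb E_t[g_k\mid J_k=i]$. The left side of the lemma is therefore at most the expected regret. ∎

## B Lower bounds

In each construction the steps are independent given the index $i^\star$ of the accurate prototype. We choose $i^\star$ uniformly. A bound on the average over $i^\star$ then holds for some fixed $i^\star$.

### B.1 Proof of Proposition 5

We first show how an opponent can stay near a prototype $p$ while its action appears to come from another distribution $c$.

Let $p,c$ be distributions on a finite set $\mathcal Y_0$ with $L|c-p|\le p$ pointwise, where $L\ge5$ is an integer. Extend them to $\mathcal Y=\mathcal Y_0\times\{1,\dots,L\}$ with a uniform second coordinate. Define

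$$q^u(y,u')=p(y)/L+(c(y)-p(y))\mathbf 1\{u'=u\}.$$

Each $q^u$ is a distribution with $\mathrm{TV}(q^u,p)=\mathrm{TV}(c,p)$, and the average of the $q^u$ is $c$.

For any distribution $\hat p$ on $\mathcal Y$, put $\kappa_u=\frac12\sum_y|\hat p(y,u)-p(y)/L|$, so that $\sum_u\kappa_u=\mathrm{TV}(\hat p,p)$. The triangle inequality on the slice $u$ gives

$$\mathrm{TV}(\hat p,q^u)\ge\mathrm{TV}(\hat p,p)+\mathrm{TV}(c,p)-2\kappa_u.$$

For uniform $U$, averaging and Markov's inequality yield

$$\mathbb E\,\mathrm{TV}(\hat p,q^U)\ge(1-2/L)\,\mathrm{TV}(\hat p,p)+\mathrm{TV}(c,p),\tag{5}$$

$$\mathbb P\Big(\mathrm{TV}(\hat p,q^U)\ge(1-4/L)\,\mathrm{TV}(\hat p,p)+\mathrm{TV}(c,p)\Big)\ge\tfrac12 .\tag{6}$$

Both parts use the following environment. At each step, draw a hidden state that determines a center $c$ and a population of distributions. Draw the $d$ predictions independently from that population. Set $q_t=q^U$ with $p=p_{i^\star,t}$ and a fresh $U$.

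Given the hidden state and all predictions, $y_t$ has law $c$ regardless of $i^\star$. Hence $i^\star$ is independent of the hidden states, predictions, outcomes and forecasts jointly. This remains true if all predictions are revealed after each forecast.

We may assume that the agent queries exactly $N$ distinct indices. Given the hidden state, its answers are $N$ independent draws from the population. Independently of the state, the answers and the forecast, $i^\star$ is unqueried with probability $1-N/d$. On that event, $p_{i^\star,t}$ is a further independent draw.

In both parts we set $\sigma=1/(2L+1)$, which ensures $L|c-p|\le p$.

**Part (i).** Let $\mathcal Y_0=\{\pm1\}$ and $p_x(b)=(1+\sigma bx)/2$ for $x=\pm1$, so that $\mathrm{TV}(p_{+1},p_{-1})=\sigma$. The hidden state is a uniform sign $\xi$, and $c=p_\xi$. Each prediction is $p_\xi$ with probability $1-a$ and $p_{-\xi}$ otherwise. Thus $M_T(0)\le a\sigma T$.

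The distances from any forecast to $p_{+1}$ and $p_{-1}$ sum to at least $\sigma$. The Bayes error in guessing the sign of a further draw from the $N$ answers is $a+(1-2a)e_N(a)$. By (5), the expected error per step is at least

$$a\sigma+(1-2/L)(1-N/d)\,\sigma\big(a+(1-2a)e_N(a)\big).$$

Divide by $a\sigma$ and let $L,d\to\infty$.

**Part (ii).** Let $\mathcal Y_0=\{\pm1\}^k\times\{\pm1\}$. For a function $x:\{\pm1\}^k\to\{\pm1\}$, set

$$p_x(\omega,b)=2^{-k}(1+\sigma b\,x(\omega))/2.$$

Then $\mathrm{TV}(p_x,p_{x'})$ is $\sigma$ times the fraction of $\omega$ at which $x$ and $x'$ differ.

The hidden state consists of independent uniform signs $\xi_1,\dots,\xi_k$. Let $x_j(\omega)=\xi_j\omega_j$, and let $c=p_x$ where $x$ is the pointwise majority of $x_1,\dots,x_k$. For each $j$, the other $k-1$ votes tie with probability $\beta_k$. Every $p_{x_j}$ is therefore at distance $\rho:=\sigma(1-\beta_k)/2$ from $c$.

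A prediction has type $j$ with probability $1/(2N)$ for each $j=2,\dots,k$, and type $1$ otherwise. A prediction of type $j$ equals $p_{x_j}$. Hence $M_T(\rho)=0$.

Let $d\ge2N$, and consider the following events in order. Each probability is conditional on the preceding events.

1. The index $i^\star$ is unqueried. This has probability at least $1/2$.
2. Its type is some $j\ge2$. This has probability $(k-1)/(2N)$.
3. No queried prediction has type $j$. This has probability $(1-1/(2N))^N\ge1/2$.
4. The forecast is at distance at least $\sigma/2$ from $p_{x_j}$. This has probability at least $1/2$, because $\xi_j$ is still uniform given the answers and $\mathrm{TV}(p_{x_j},p_{-x_j})=\sigma$.
5. The event in (6) holds. This has probability at least $1/2$.

All five occur with probability at least $(k-1)/(32N)$, and then

$$\mathrm{TV}(\hat p_t,q_t)\ge\rho\Big(1+\frac{1-4/L}{1-\beta_k}\Big).$$

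Since $\epsilon<\beta_k/(1-\beta_k)$, this exceeds $(2+\epsilon)\rho$ for large $L$. ∎

### B.2 Choosing the parameters in Proposition 5

For Theorem 1, take $1-2a=1/\sqrt{2N}$. The squared Hellinger affinity between the two laws of the $N$ copies is

$$(4a(1-a))^N=(1-1/(2N))^N\ge1/2.$$

Their total variation distance is therefore at most $2^{-1/2}$, so $e_N(a)\ge(1-2^{-1/2})/2$. Since $a\le1/2$,

$$C_N-2\ge\frac{1-2^{-1/2}}{\sqrt{2N}}\ge\frac1{5\sqrt N}.$$

For Theorem 2, let $0<\epsilon<1$. The value $k=3$ always satisfies $\epsilon<\beta_k/(1-\beta_k)$. So does every odd $k$ with $3\le k\le1/(2\epsilon^2)$, because $\beta_k\ge1/\sqrt{2k}$. We can therefore choose $k\le2N+1$ with

$$k-1\ge\min\Big\{2N,\ \max\Big\{2,\frac1{2\epsilon^2}-3\Big\}\Big\}\ge\min\Big\{2N,\frac1{5\epsilon^2}\Big\}.$$

This gives $\delta_N(\epsilon)\ge\min\{1/16,\ 1/(160\epsilon^2N)\}$. ∎

### B.3 Proof of Proposition 6

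Form a multiset of ordered pairs. It contains $n$ copies each of $(j,j+1)$ and $(j+1,j)$ for $0\le j<n$. It also contains one copy each of the *long* pairs $(0,n)$ and $(n,0)$.

Let $\Omega$ have $2n^2+2$ elements, and let $\mathcal Y=\Omega\times\{0,1\}$. All predictions and the opponent have a uniform first coordinate, so we specify each by its probability of $1$ given $\omega$.

At each step, assign the pairs to the elements of $\Omega$ uniformly at random, and write $(k_\omega,l_\omega)$ for the pair at $\omega$.

- Prototype $i^\star$ predicts $k_\omega/n$.
- Every other prototype predicts $l_\omega/n$.
- The opponent uses $k_\omega/n$, except on the two long pairs, where it uses $l_\omega/n$.

Thus $\mathrm{TV}(p_{i^\star,t},q_t)=2/|\Omega|=\rho$.

The arrays $(k_\omega)$ and $(l_\omega)$ have the same law. Condition on either array, and suppose its entry at $\omega$ is $j$. Averaging over the possible pairs shows that the outcome bit at $\omega$ has mean

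$$\frac1{n+1}\ \text{ if }j=0,\qquad\frac jn\ \text{ if }0<j<n,\qquad\frac n{n+1}\ \text{ if }j=n,$$

for both arrays. Hence $(p_{i,t},y_t)$ has the same law for every $i$ and $i^\star$. By induction, the agent's history is independent of $i^\star$, so it queries an index other than $i^\star$ with probability at least $1/2$.

On that event the agent sees only $(l_\omega)$. Replace $k_\omega$ by $2l_\omega-k_\omega$ at each of the $2n(n-1)$ elements with $0<l_\omega<n$. This involution preserves the law of the assignment and fixes $(l_\omega)$. It moves $q_t$ by

$$\frac{2n(n-1)}{|\Omega|}\cdot\frac2n=2(n-1)\rho$$

in total variation. Any forecast is at least $(n-1)\rho$ from one of the two versions. The error is therefore at least $(n-1)\rho$ with conditional probability at least $1/2$. ∎

### B.4 Proof of Proposition 7

Let $\sigma=\frac16\sqrt{d/(NT)}\le1/6$. Take $p_{i,t}=\mathrm{Bernoulli}(1/2+\sigma\xi_{i,t})$ with independent uniform signs $\xi_{i,t}$, and let $q_t=p_{i^\star,t}$.

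Let $\mathbb P_i$ be the law of the agent's history when $i^\star=i$. Let $\mathbb P_0$ be its law when the outcomes are independent fair coins. Let $n_i$ count the steps at which $i$ is queried.

Under $\mathbb P_i$, the outcome at a step where $i$ is unqueried is a fair coin given the agent's history. The chain rule therefore gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=-\tfrac12\log(1-4\sigma^2)\,\mathbb E_0n_i\le4\sigma^2\,\mathbb E_0n_i .$$

By Pinsker's inequality, $\mathbb E_in_i\le\mathbb E_0n_i+T\sigma\sqrt{2\,\mathbb E_0n_i}$. Since $\sum_in_i\le NT$, Jensen's inequality yields

$$\frac1d\sum_i\mathbb E_in_i\le\frac{NT}d+T\sigma\sqrt{\frac{2NT}d}\le\frac T4+\frac{\sqrt2\,T}6<\frac T2 .$$

At each step where $i^\star$ is unqueried, $\xi_{i^\star,t}$ is uniform given the forecast, so the expected error is at least $\sigma$. The total expected error is at least $\sigma T/2=\frac1{12}\sqrt{dT/N}$. ∎
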